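\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Lower Bounds for Slice Decompositions and for the\\ Balanced-Point Subroutine in Contraction Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for two tools used by Chen, Li and Yannakakis~\cite{CLY26} to compute an $\eps$-fixed point of a $(1-\gamma)$-contraction $f\colon[0,1]^k\to[0,1]^k$ under the $\ell_\infty$-norm.

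Their decomposition theorem reduces the problem to $O(b\log(1/\eps))$ subproblems, each with $b$ coordinates frozen. We allow a randomized algorithm to solve any such subproblem exactly in one call, and to freeze a different set of coordinates in every call. For $\gamma\le 1/8$, $\Lambda=\min\{1/\gamma,\,8b/\ln(2b)\}$ and $\eps\le\Lambda^{-5}$, we show that $\Omega(\Lambda\log(1/\eps))$ calls are necessary, however large $k$ is. In this range the decomposition is optimal up to a factor $O(\log 2b)$ when $\gamma\le 1/b$. When $\gamma\ge\ln(2b)/(8b)$ the bound is tight, and the subproblem solver saves at most a constant factor over Banach's iteration.

Our second result concerns their subroutine for the balanced point of a candidate set, whose running time has exponent $O(k)$. For candidate sets of arbitrary query histories, we show that this exponent is optimal under the Exponential Time Hypothesis. This remains true if the point need only cut off an exponentially small fraction of the volume.
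\end{abstract}

\section{Introduction}

Let $f\colon[0,1]^k\to[0,1]^k$ be a $(1-\gamma)$-\emph{contraction} under the $\ell_\infty$-norm, so that $\norm{f(x)-f(y)}_\infty\le(1-\gamma)\norm{x-y}_\infty$ for all $x,y$. By Banach's theorem, $f$ has exactly one fixed point. Iterating $f$ for $O(\log(1/\eps)/\gamma)$ steps produces an \emph{$\eps$-fixed point}, that is, a point $x$ with $\norm{f(x)-x}_\infty\le\eps$. In applications to stochastic and mean-payoff games, $\gamma$ is exponentially small, and one looks for algorithms whose cost does not depend on it.

Chen, Li and Yannakakis~\cite{CLY26} recently gave two tools for building such algorithms. One is a decomposition theorem, which solves an instance through a sequence of lower-dimensional slices. The other is a subroutine that computes a balanced point of the set of remaining candidates for the fixed point. In this paper we ask how far either tool can be improved.\medskip

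\noindent\textbf{Prior work.} Shellman and Sikorski~\cite{SS03} obtained $O(\log^k(1/\eps))$ time by recursing on slices with one frozen coordinate. The algorithm of~\cite{CLY25} makes only $O(k\log(1/\eps))$ queries, by always querying a balanced point. Feodorov and Haslebacher~\cite{FH26} combined a variant of it with the decomposition theorem to get subexponential time. A quasipolynomial algorithm~\cite{SF26} and a polynomial-time algorithm followed. The latter is due to OpenAI; see the account in~\cite[Section 3.3]{LXF26}, where its query bound has high degree in $k$.

On the side of lower bounds, randomized algorithms need $\Omega(k\log(1/\eps)/\log k)$ evaluations of a nonexpansive map when $\eps\le k^{-1-\Omega(1)}$~\cite{OLB26}. In Euclidean spaces of sufficiently high dimension, the optimal convergence rate for each $\gamma$ is known~\cite{PR22}. These bounds count evaluations of $f$ at single points.\medskip

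\noindent\textbf{Our first contribution.} The decomposition of~\cite{CLY26} freezes the last $b$ coordinates, restricts the others to a box, and hands the resulting slice to an inner solver. With the algorithm of~\cite{CLY25} on the outside, the inner solver is called $O(b\log(1/\eps))$ times. This number multiplies the cost of the inner solver, so it is the quantity one would like to reduce.

A natural way to try is to vary the frozen set. The solution of a slice is at least as accurate in each free coordinate as in the worst frozen one. An algorithm could therefore solve a slice, freeze the $b$ coordinates that now look most accurate, and repeat. When $k$ is much larger than $b$, it has many coordinates to choose from, and each call satisfies all but a tiny fraction of the equations.

We model such algorithms by the \emph{$b$-slice oracle} (Definition~\ref{def:slice}). It takes any box in which at least $b$ coordinates are frozen, and returns the exact solution of the problem restricted to that box.

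\begin{theorem}\label{thm:slice}
Let $1\le b\le k$, $0<\gamma\le 1/8$, $\Lambda=\min\{1/\gamma,\,8b/\ln(2b)\}$ and $0<\eps\le\Lambda^{-5}$. Suppose a randomized algorithm finds an $\eps$-fixed point of every $(1-\gamma)$-contraction on $[0,1]^k$ with probability at least $2/3$. Then in the worst case it makes
\[
\Omega\big(\Lambda\log(1/\eps)\big)
\]
calls to the $b$-slice oracle. Conversely, $O(\min\{1/\gamma,b\}\log(1/\eps))$ calls suffice deterministically. All hidden constants are absolute.
\end{theorem}

Within its parameter range, Theorem~\ref{thm:slice} has three consequences.
\begin{enumerate}
\item If $\gamma\le 1/b$, the number of inner calls in the decomposition theorem cannot be reduced by more than a factor $O(\log 2b)$. The same follows for nonexpansive maps. We do not know whether this last factor can be saved.
\item If $\gamma\ge\ln(2b)/(8b)$, the complexity is $\Theta(\log(1/\eps)/\gamma)$. So solving $k-b$ equations exactly is then worth only a constant number of evaluations of $f$.
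\item The case $b=k$ is the ordinary query model. There, Banach's iteration is optimal up to a constant factor whenever $\gamma\ge\ln(2k)/(8k)$. The dimension needed for this does not grow with $1/\eps$.
\end{enumerate}

The closest earlier result is~\cite{OLB26}. If the frozen set is fixed in advance, padding its instances with dummy coordinates already gives a bound of order $b\log(1/\eps)/\log b$ for nonexpansive maps. Once the algorithm may choose the frozen set and $k\ge 2b$, a padded instance is solved in one call by freezing the dummies. We need an instance in which no set of $b$ coordinates ever becomes easy to predict.\medskip

\noindent\textbf{Our second contribution.} Each query to $f$ rules out an $\ell_\infty$-halfspace, and what remains is the \emph{candidate set} of the query history. An \emph{$\alpha$-centerpoint} is a point whose query would remove at least an $\alpha$ fraction of this set, whatever the answer. The subroutine of~\cite{CLY26} computes an approximately balanced point, which is a $1/4$-centerpoint. It works for any history of $O(k\log(1/\eps\gamma))$ unsuccessful queries and takes time $(k\log(1/\eps\gamma))^{O(k)}$.

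The subroutine relies on exact volume computations, which~\cite{FH26} identifies as the step to improve. One might hope to replace them by sampling, or to gain time by accepting a weaker centerpoint. We show that, under the Exponential Time Hypothesis (ETH), neither change lowers the order of the exponent for arbitrary histories.

\begin{theorem}\label{thm:balanced}
Fix an integer $c\ge1$. Consider the following problem: given $t$ rational points of $[0,1]^k$ and their rational images under a contraction, such that the candidate set has positive volume, find a $2^{-t^c}$-centerpoint of the candidate set. This problem is NP-hard. Under ETH it cannot be solved in time $h(k)\cdot N^{o(k)}$ for any computable $h$, where $N$ is the bit length of the input.
\end{theorem}

Corollary~\ref{cor:balanced} restates this in the parameters of~\cite{CLY26}. Theorem~\ref{thm:balanced} is a lower bound for the subroutine. Our hard histories do not consist of balanced queries, so it leaves open whether the histories that the algorithm generates by itself are easier.

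The reduction builds on known hardness results for volumes. Encoding a clique by boxes goes back to Chan~\cite{Cha10}, and to Bringmann and Friedrich~\cite{BF13} for boxes with a common corner. Gaubert and MacCaig~\cite{GM19} showed that volumes of tropical polytopes are hard to approximate. We realize such a set as the candidate set of a contraction, and arrange that every weak centerpoint reveals the answer.

\section{Preliminaries}

All norms and distances are in $\ell_\infty$, and $[m]=\{1,\dots,m\}$. A \emph{box} is a product $Q=I_1\times\dots\times I_k$ of nonempty closed intervals. Coordinate $i$ is \emph{frozen} in $Q$ if $I_i$ is a single point. The map $\clip_Q$ moves each coordinate to the nearest point of $I_i$. It is nonexpansive, and for all $y,z\in\mathbb{R}^k$,
\begin{equation}\label{eq:clip}
\norm{\clip_Q(y)-z}\le\max\big\{\dist(z,Q),\,\norm{y-z}\big\}.
\end{equation}
Indeed, if clipping moves $y_i$ farther from $z_i$, then it moves $y_i$ to the point of $I_i$ nearest to $z_i$.

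\begin{definition}[$b$-slice oracle]\label{def:slice}
Let $f$ be a contraction on $[0,1]^k$. A \emph{call} to the $b$-slice oracle is a box $Q\subseteq[0,1]^k$ with at least $b$ frozen coordinates. The answer is the unique $x\in Q$ with $\clip_Q(f(x))=x$, together with $f(x)$.
\end{definition}

An ordinary query is a call in which every coordinate is frozen. Each run of the inner solver in~\cite[Algorithm 1]{CLY26}, including its restriction to a smaller box, can be replaced by one call.

We use two known results.
\begin{itemize}
\item An $\eps$-fixed point of a nonexpansive map on $[0,1]^b$ can be found deterministically with $O(b\log(1/\eps))$ queries~\cite{CLY25}.
\item Under ETH, one cannot decide whether an $n$-vertex graph has a $K$-clique in time $h(K)\cdot n^{o(K)}$ for any computable $h$~\cite{CHKX06}.
\end{itemize}

\section{The Lower Bound for Slice Decompositions}

This section proves Theorem~\ref{thm:slice}. We first dispose of the upper bounds, which are known. Banach's iteration gives $O(\log(1/\eps)/\gamma)$. For the other bound, freeze the last $b$ coordinates at $q$, leave the rest unrestricted, and let $(y(q),q)$ be the answer. Contraction gives $\norm{y(q)-y(q')}\le\norm{q-q'}$. Hence the last $b$ coordinates of $f(y(q),q)$ form a nonexpansive map of $q$, whose $\eps$-fixed points give $\eps$-fixed points of $f$. By~\cite{CLY25}, $O(b\log(1/\eps))$ calls find one.

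We next describe the idea of the lower bound. The fixed point is hidden at the end of a random curve. Hidden paths are a classical device for lower bounds in local search and fixed point computation~\cite{Ald83,HPV89,EPRY20}. Here the oracle follows the curve for free until a frozen coordinate stops it. To stop it quickly, some frozen coordinate must lie almost as far from its final value as the remaining length of the curve allows. So a good fraction of the coordinates must travel in one direction for a long time. But if the algorithm could recognize $b$ of them, it could extrapolate, freeze them, and jump ahead. We therefore let every coordinate move at full speed and reverse direction at rare, memoryless times. Long runs are then common, while a long run in the past says nothing about the future. A potential function shows that each call buys only a constant amount of progress.\medskip

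\noindent\textbf{Parameters.} Increasing $\gamma$ only shrinks the class of maps, so we may assume $\gamma=1/\Lambda$. Thus $\ln(2b)/(8b)\le\gamma\le1/8$ and $\eps\le\gamma^5$. Put
\[
\lambda=1-\gamma,\qquad H=\big\lceil \ln(2/\gamma)/\gamma\big\rceil,\qquad T=2H .
\]
Then
\begin{equation}\label{eq:params}
23\le H\le 38b,\qquad \lambda^H\le\gamma/2,\qquad \lambda^T\ge4\gamma^4,\qquad (1-1/T)^T\ge1/3 .
\end{equation}
The upper bound on $H$ follows from $\ln(2/\gamma)/\gamma\le 8b\ln(24b)/\ln(2b)\le37b$. The third inequality follows from $T\ln(1/\lambda)\le\frac{16}{7}(\ln(2/\gamma)+\gamma)\le4\ln(1/\gamma)-\ln4$.

Let $J$ be the largest integer with $\lambda^{JT}\ge4\eps/\gamma$. By~\eqref{eq:params} we have $J\ge1$. Also $\lambda^{2JT}<4\eps/\gamma\le\sqrt{\eps}$, so
\begin{equation}\label{eq:JH}
JH=\Omega\big(\log(1/\eps)/\gamma\big).
\end{equation}

\noindent\textbf{The hard maps.} A \emph{walk} is generated as follows. Start with $\sigma_0=+1$. For $t\in[T]$, independently set $\sigma_t=-\sigma_{t-1}$ with probability $1/T$ (a \emph{flip}), and $\sigma_t=\sigma_{t-1}$ otherwise. The position after $t$ steps is
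\[
W(t)=\sum_{s=1}^{t}\sigma_s\,(\lambda^{s-1}-\lambda^s).
\]
For each $j\in[J]$, draw a vector $W^j$ of $k$ walks, with all walks independent. Let $r_j=\lambda^{jT}/2$, $z^0=(1/2,\dots,1/2)$ and $z^j=z^{j-1}+r_{j-1}W^j(T)$. Define a curve $\Gamma$ on $[0,1/2]$ by
\[
\Gamma(r_{j-1}\lambda^t)=z^{j-1}+r_{j-1}W^j(t)\qquad(j\in[J],\ 0\le t\le T),
\]
interpolating linearly, and setting $\Gamma=z^J$ on $[0,r_J]$. The curve is $1$-Lipschitz and $\Gamma(r_j)=z^j$. Since $\Gamma(1/2)$ is the center of the cube, the curve stays in the cube.

For a box or a point $Q$, define
\begin{equation}\label{eq:rho}
\rho(Q)=\max\Big\{0,\ \max_{j\in[J]}\ \min\big\{r_{j-1},\ \lambda\dist(z^j,Q)-r_j\big\}\Big\}.
\end{equation}
The hard map is $f(x)=\Gamma(\rho(x))$. The caps $r_{j-1}$ in~\eqref{eq:rho} prevent an exact answer at one scale from revealing the walks at finer scales.

\begin{lemma}\label{lem:map}
The map $f$ has the following properties.
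\begin{enumerate}
\item It is a $(1-\gamma)$-contraction with fixed point $z^J$.
\item Every $\eps$-fixed point $x$ has $\rho(x)<r_J$.
\item The answer to a call $Q$ is $x=\clip_Q(\Gamma(\rho(Q)))$, with $f(x)=\Gamma(\rho(Q))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\rho$ is $\lambda$-Lipschitz on points. Also $\rho(z^J)=0$, because $\norm{z^J-z^j}\le r_j$. This gives the first item. An $\eps$-fixed point $x$ satisfies $\norm{x-z^J}\le\eps/\gamma$, so $\rho(x)\le\eps/\gamma<r_J$. This gives the second.

For the third, let $x$ be the answer and $s=\rho(x)$, so that $x=\clip_Q(\Gamma(s))$. Since $x\in Q$, we have $s\ge\rho(Q)$. Suppose $s>\rho(Q)$. Then $s$ is attained in~\eqref{eq:rho} at some $j$ with $\norm{x-z^j}>\dist(z^j,Q)$. By~\eqref{eq:clip}, $\norm{x-z^j}\le\norm{\Gamma(s)-z^j}\le s+r_j$. Hence $s\le\lambda(s+r_j)-r_j<s$, a contradiction.
\end{proof}

\noindent\textbf{The game at one scale.} We study a single vector $W=(W_1,\dots,W_k)$ of independent walks through a game. A referee maintains a \emph{clock} $t$, initially $0$, and a set $U$ of \emph{hidden} coordinates, initially $[k]$. For each $i\in U$ it keeps a finite set $V_i$, initially the set of all possible values of $W_i(T)$. A \emph{tick} increases $t$ by one and discloses $W(t)$.

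A player adaptively submits boxes $Q=I_1\times\dots\times I_k\subseteq\mathbb{R}^k$, each with at least $b$ frozen coordinates. The referee handles a submission in three steps, all visible to the player.
\begin{enumerate}
\item \emph{Scan} (skipped if $U=\emptyset$). List the pairs $(i,v)$ with $i\in U$ and $v\in V_i$ in nonincreasing order of $\dist(v,I_i)$. Test them in turn for $W_i(T)=v$. After a failed test, delete $v$ from $V_i$. At the first success, disclose all of $W_i$, remove $i$ from $U$, and stop. The player now knows $D=\dist(W(T),Q)$.
\item \emph{Paid ticks.} While $\lambda^t-\lambda^T>D$, tick.
\item \emph{Free ticks.} Tick twice more.
\end{enumerate}
The game \emph{ends} as soon as $t=H$. We note two properties. After a scan,
\begin{equation}\label{eq:scan}
\dist(v,I_i)\le D\quad\text{for all $i\in U$ and $v\in V_i$.}
\end{equation}
Next, suppose a submission is completed without ending the game. Then $t<H$ and $D\ge\lambda^{t-2}-\lambda^T$. Since $2\lambda^T\le\gamma\lambda^H\le\gamma\lambda^{t-1}$, this gives
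\begin{equation}\label{eq:absorb}
\lambda D-\lambda^T\ \ge\ \lambda^{t-1}-2\lambda^T\ \ge\ \lambda^t .
\end{equation}

Everything disclosed is an intersection of events that each concern one walk. So, given the disclosures, the hidden walks remain independent. Walk $i\in U$ has its original distribution conditioned on its first $t$ steps and on $W_i(T)\in V_i$. Define
\[
\pi_i=\Pr\big[W_i(T)\in V_i\ \big|\ \text{first $t$ steps of $W_i$}\big],\qquad \Psi=\sum_{i\in U}\ln(1/\pi_i),
\]
where $\pi_i$ is computed under the original distribution, with $V_i$ treated as a fixed set. The potential $\Psi$ starts at $0$ and is never negative. Expectations in the next two lemmas are conditional on the disclosures so far.

\begin{lemma}\label{lem:scan}
A scan increases $\Psi$ by at most $1$ in expectation.
\end{lemma}

\begin{proof}
Let $g_n$ be the conditional probability that the first $n$ tests fail. These failures multiply $\prod_{i\in U}\pi_i$ by $g_n$. Removing a coordinate from $U$ does not increase $\Psi$. So the expected increase is at most
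\[
\sum_{n:\,g_{n-1}>0}(g_{n-1}-g_n)\ln(1/g_{n-1})\ \le\ \int_0^1\ln(1/g)\,dg\ =\ 1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tick}
A tick does not increase $\Psi$ in expectation. If the tick is paid, $\Psi\le b/32$ and $k-|U|\le b/4$, then $\Psi$ decreases by at least $b/(144H)$ in expectation.
\end{lemma}

\begin{proof}
Fix $i\in U$. Its next step has two outcomes $o$, a flip or no flip, with original probabilities $p_o$. Let $\xi_o\pi_i$ be the value of $\pi_i$ after outcome $o$. The conditional probability of $o$ is $p_o\xi_o$, and $\sum_op_o\xi_o=1$. Hence the expected decrease of $\ln(1/\pi_i)$ is
\begin{equation}\label{eq:drift}
\sum_o p_o\,\xi_o\ln\xi_o=\sum_o p_o\big(\xi_o\ln\xi_o-\xi_o+1\big).
\end{equation}
Every term on the right is nonnegative, which proves the first claim.

Now assume the hypotheses of the second claim. Since $\ln(8/7)\ge1/8$, at most $8\Psi\le b/4$ hidden coordinates have $\pi_i<7/8$. So at least $b/2$ frozen coordinates of the current box are hidden and have $\pi_i\ge7/8$. Fix one of them, let $\sigma$ be its current direction, and put
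\[
e_\pm=W_i(t)\pm\sigma(\lambda^t-\lambda^T).
\]
By~\eqref{eq:scan}, $V_i$ lies in an interval of length $2D$. The tick is paid, so $2D<|e_+-e_-|$, and $V_i$ omits one of $e_+$ and $e_-$.

A walk that never flips again ends at $e_+$, and this has probability at least $1/3$. As $\pi_i>2/3$, we must have $e_+\in V_i$, and so $e_-\notin V_i$. A walk that flips now and never again ends at $e_-$. Therefore a flip brings $\pi_i$ down to at most $2/3$, and $\xi_{\rm flip}\le16/21$. On $[0,1]$ we have $\xi\ln\xi-\xi+1\ge(1-\xi)^2/2$. Thus~\eqref{eq:drift} is at least
\[
\frac1T\cdot\frac12\Big(\frac5{21}\Big)^2\ge\frac1{72H}.
\]
Summing over $b/2$ such coordinates proves the lemma.
\end{proof}

\begin{lemma}\label{lem:game}
Let $m=\min\{b,H\}$. For every player:
\begin{enumerate}
\item the game ends within $n$ submissions with probability at most $320n/m$; and
\item the game ends at the first submission with probability at most $7/8$.
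\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{First item.} We may assume that $n\le m/4$ is an integer. Stop as soon as $\Psi>b/32$, or the game ends, or $n$ submissions are complete. Let $P$ be the number of paid ticks up to that moment. There are boundedly many scans and ticks, and each scan removes one coordinate from $U$. Summing the bounds of Lemmas~\ref{lem:scan} and~\ref{lem:tick} gives
\[
\E[\Psi_{\rm stop}]+\frac{b}{144H}\,\E[P]\le n .
\]
If the game ends within $n$ submissions, then either $\Psi_{\rm stop}>b/32$ or $P\ge H-2n\ge H/2$. By Markov's inequality this has probability at most $32n/b+288n/b$.\smallskip

\noindent\textbf{Second item.} Fix a frozen coordinate of the first box. Its walk has no flip with probability at least $1/3$. With probability at least $(H-3)/(3T)\ge1/8$, it has exactly one flip, at a step $s\le H-3$. The endpoint in the second case is lower than in the first by
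\[
2(\lambda^{s-1}-\lambda^T)\ge2(\lambda^{H-4}-\lambda^T)\ge2\lambda^{H-3}.
\]
So, whatever the frozen value, one of the two events forces $D\ge\lambda^{H-3}$. On that event the paid ticks stop by time $H-3$, and the game does not end.
\end{proof}

\noindent\textbf{Combining the scales.} It remains to simulate the oracle by $J$ games.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:slice}]
Suppose the algorithm makes at most $N$ calls. Append one more call, consisting of its output point, and run it on the random map $f$.

We play one game for each of $W^1,\dots,W^J$, in order. While game $j$ is in progress, the walks $W^1,\dots,W^{j-1}$ are known, and a call $Q$ is submitted as $(Q-z^{j-1})/r_{j-1}$. If this ends the game, we disclose all of $W^j$ and pass the same call to game $j+1$. Once all games have ended, $f$ is known.

Suppose instead that the call is completed in game $j$ without ending it. The $j$-th term of~\eqref{eq:rho} equals $r_{j-1}\min\{1,\lambda D-\lambda^T\}$. By~\eqref{eq:absorb} this is at least $r_{j-1}\lambda^t>r_j$. The earlier terms are known, and the later terms are at most $r_j$. So $\rho(Q)$ is determined by the disclosures, and it lies in $[r_{j-1}\lambda^t,1/2]$, where $\Gamma$ has been disclosed. By Lemma~\ref{lem:map}, the disclosures determine the oracle's answer.

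The algorithm is therefore a legitimate player in each game, and each game starts with walks that are independent of the past. Moreover, a call that is completed without ending its game has $\rho(Q)>r_J$. By Lemma~\ref{lem:map}, a correct output thus ends all remaining games. So all $J$ games end with probability at least $2/3$.

At most $N+1$ games survive their first submission, since each of them completes a different call. By the second item of Lemma~\ref{lem:game}, their expected number is at least $1/8$ of the expected number of games that receive a submission. Hence $N+1\ge J/12$. This is $\Omega(Jm)$ if $m<12800$.

Now let $m\ge12800$. Call a game \emph{short} if it ends within $m/3200$ submissions. By the first item of Lemma~\ref{lem:game}, the expected number of short games is at most $J/10$. So with probability at least $2/3-1/5>0$, all games end and at least half of them are not short. There are at most $N+1+J$ submissions in total. Therefore
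\[
N+1\ge Jm/6400-J\ge Jm/12800 .
\]

In both cases $N+1=\Omega(Jm)$. Also $N\ge1$, because no point is an $\eps$-fixed point of both constant maps $(0,\dots,0)$ and $(1,\dots,1)$. Since $m\ge H/38$, the bound follows from~\eqref{eq:JH}.
\end{proof}

\section{Hardness of the Balanced-Point Subroutine}

This section proves Theorem~\ref{thm:balanced} by a reduction from the clique problem.

\subsection{Candidate sets and centerpoints}

We follow the terminology of~\cite{CLY25,HLSW25,FH26}. For $x\in\mathbb{R}^k$, a coordinate $i$ and a sign $\phi$, the corresponding \emph{pyramid} is
\[
\calP_i(x,\phi)=\big\{z\in[0,1]^k:\ \phi\cdot(z_i-x_i)=\norm{z-x}\big\}.
\]
The \emph{$\ell_\infty$-halfspace} $\calH(x,v)$ is the union of the pyramids $\calP_i(x,\phi)$ with $\phi v_i\ge0$.

\begin{definition}
The \emph{candidate set} of queries $x^1,\dots,x^t$ to $f$ is
\[
S=[0,1]^k\setminus\bigcup_{r\in[t]}\calH\big(x^r,x^r-f(x^r)\big).
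\]
A point $p$ is an \emph{$\alpha$-centerpoint} of $S$ if $\vol(S\cap\calH(p,v))\ge\alpha\vol(S)$ for every $v$. It is \emph{$\delta$-balanced} if, for every $i$, the volumes of $S\cap\calP_i(p,+1)$ and $S\cap\calP_i(p,-1)$ differ by at most $\delta$.
\end{definition}

Thus a query with $f(x)_i>x_i$ removes $\calP_i(x,-1)$, and one with $f(x)_i<x_i$ removes $\calP_i(x,+1)$. The subroutine of~\cite{CLY26} computes a $\delta$-balanced point for $\delta=(\eps\gamma/4)^k/(2k)$. If no query so far is an $\eps$-fixed point, then $\vol(S)\ge(\eps\gamma/4)^k$, and such a point is a $1/4$-centerpoint~\cite[Section 4]{CLY26}.

Our candidate set will be a union of thin pieces. A clique gives the largest piece, a fixed decoy gives the next largest, and everything else is far smaller. The two kinds of pieces are thin in different directions, so they have no weak centerpoint in common.

\subsection{From a graph to a candidate set}

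Let $G$ be a graph on $[n]$ and let $2\le K\le n$. We use $k=2K+2$ coordinates, named $0$, $\star$, and the elements of $A=\{1,\dots,K,1',\dots,K'\}$. Put $M=K(n+1)$.

A \emph{level vector} $\nu$ assigns a nonnegative integer to each element of $A\cup\{\star\}$. We write $|\nu|$ for the sum of its entries and $|\nu|_A$ for the sum over $A$. A \emph{clause} is a disjunction of conditions $\nu_a\ge\ell$ on distinct coordinates, and we identify it with its set of pairs $(a,\ell)$. Start with the following clauses.
\begin{itemize}
\item For each $a\in A$: $\ \nu_a\ge2$.
\item For each $i\in[K]$ and $v\in[n]$: $\ \nu_i\ge2(v+1)\ \vee\ \nu_{i'}\ge2(n+1-v)$.
\item For all $i<j$ in $[K]$ and all $u,v\in[n]$ that are equal or nonadjacent:
\[
\nu_i\ge2(u+1)\ \vee\ \nu_{i'}\ge2(n+2-u)\ \vee\ \nu_j\ge2(v+1)\ \vee\ \nu_{j'}\ge2(n+2-v).
\]
\end{itemize}
Add the alternative $\nu_\star\ge2M+1$ to every clause, and call the resulting family $\calC$. A level vector is \emph{feasible} if it satisfies $\calC$. The \emph{decoy}, with $\nu_\star=2M+1$ and all other entries zero, is always feasible.

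\begin{lemma}\label{lem:levels}
If $G$ has a $K$-clique, then some feasible $\nu$ has $|\nu|=2M$. Every feasible $\nu$ with $\nu_\star\le2M$ has $\nu_a\ge2$ for all $a\in A$ and $|\nu|_A\ge2M$. If $G$ has no $K$-clique, the last bound improves to $|\nu|_A\ge2M+2$.
\end{lemma}

\begin{proof}
For a clique $v_1,\dots,v_K$, take $\nu_i=2v_i$, $\nu_{i'}=2(n+1-v_i)$ and $\nu_\star=0$.

Now let $\nu$ be feasible with $\nu_\star\le2M$, so that it satisfies the original clauses. Their thresholds are even, so we may round the entries on $A$ down to even numbers. The first two kinds of clauses give $\nu_i+\nu_{i'}\ge2(n+1)$. Equality requires $(\nu_i,\nu_{i'})=(2v_i,2(n+1-v_i))$ for some $v_i\in[n]$. If equality holds for all $i$, the third kind of clause says that $v_1,\dots,v_K$ is a clique. Otherwise $|\nu|_A\ge2M+2$.
\end{proof}

We will make $t=k+|\calC|$ queries. Set
\[
\alpha=2^{-t^c},\qquad \eta=\alpha\cdot2^{-(2M+6k+3)},\qquad \beta=\eta^{2M+1}/4,\qquad \gamma=\beta/2 .
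\]
Every pair $(a,\ell)$ in a clause has $4\beta\le\eta^\ell\le\eta$. Define
\begin{align*}
g_a(x)&=\min\{x_a+\beta,\ x_0-\beta\}\qquad\text{for } a\ne0,\\
g_0(x)&=\min\Big\{x_0+\beta,\ \min_{C\in\calC}\ \max_{(a,\ell)\in C}(x_a+\eta^\ell)-\beta\Big\}.
\end{align*}
The map $g$ is nonexpansive, so $f=(1-\gamma)\clip_{[0,1]^k}\circ\, g$ is a $(1-\gamma)$-contraction on the cube. The queries are as follows.
\begin{enumerate}
\item[(Q1)] One query with $x_0=0.9+2\beta$ and all other coordinates $0.9$.
\item[(Q2)] For each $a\ne0$, a query with $x_0=x_a=0.2$ and all other coordinates $0.6$.
\item[(Q3)] For each $C\in\calC$, a query with $x_0=0.2$, with $x_a=0.2-\eta^\ell$ for $(a,\ell)\in C$, and with all other coordinates $0.6$.
\end{enumerate}
Let $S$ be their candidate set. For a point $z$ write $w_a=z_0-z_a$. If $0<w_a<1$ for all $a\neq0$, let $\nu_a(z)$ be the largest integer $\ell\ge0$ with $w_a<\eta^\ell$.

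\begin{lemma}\label{lem:cand}
Every point of $[0.91,1]^k$ survives (Q1), and every survivor of (Q1) lies in $(0.8,1]^k$. A survivor $z$ of (Q1) belongs to $S$ if and only if $w_a>0$ for all $a\neq0$ and $\nu(z)$ is feasible.
\end{lemma}

\begin{proof}
At each query, $g(x)$ lies in the cube, so $\norm{f(x)-g(x)}\le\beta/2$. Hence $f(x)_i-x_i$ has the sign of $g_i(x)-x_i$ whenever the latter is at least $\beta$ in absolute value.

At (Q1) we have $g_i(x)=x_i+\beta$ for every $i$. So $z$ survives exactly when $\max_i(z_i-x_i)>\max_i(x_i-z_i)$. This holds on $[0.91,1]^k$. Since the left side is at most $0.1$, it forces $z\in(0.8,1]^k$.

Fix such a $z$. At any other query, $\norm{z-x}$ is attained only at coordinates with $x_i\le0.2$, and with a positive sign. At the query (Q2) for $a$, we have $g_0(x)=x_0+\beta$ and $g_a(x)=x_a-\beta$. So $z$ is removed exactly when $z\in\calP_a(x,+1)$, that is, when $w_a\le0$. At the query (Q3) for $C$, we have $g_0(x)\le x_0-\beta$, and $g_a(x)=x_a+\beta$ for $(a,\ell)\in C$. So $z$ is removed exactly when $z\in\calP_0(x,+1)$. This means $w_a\ge\eta^\ell$ for all $(a,\ell)\in C$, which says that $\nu(z)$ violates $C$.
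\end{proof}

We can now locate almost all of the volume. Define the \emph{typical part} of $S$ by
\[
S^*=\begin{cases}\{z\in S:\nu_\star(z)=0\}&\text{if $G$ has a $K$-clique,}\\ \{z\in S:|\nu(z)|_A=0\}&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:typical}
We have $\vol(S\setminus S^*)<\alpha\vol(S)$.
\end{lemma}

\begin{proof}
The change of variables $z\mapsto(z_0,w)$ preserves volume. Let $\nu$ be feasible. Raising levels preserves feasibility, so by Lemma~\ref{lem:cand}, $S$ contains all points with $z_0\in[0.96,1]$ and $0<w_a<\eta^{\nu_a}/25$. Thus
\begin{equation}\label{eq:low}
\vol(S)\ge25^{-k}\eta^{|\nu|}.
\end{equation}
In the other direction, if $|\nu(z)|\ge s$, then $\nu(z)$ dominates one of the at most $2^{s+k}$ level vectors with sum $s$. Thus
\begin{equation}\label{eq:up}
\vol\{z\in S:|\nu(z)|\ge s\}\le2^{s+k}\eta^s .
\end{equation}

If $G$ has a $K$-clique, then by Lemma~\ref{lem:levels} some feasible vector has sum $2M$, while every $z\in S\setminus S^*$ has $|\nu(z)|\ge2M+1$. Otherwise the decoy has sum $2M+1$, while every $z\in S\setminus S^*$ has $|\nu(z)|\ge2M+2$. In both cases,
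\[
\frac{\vol(S\setminus S^*)}{\vol(S)}\le2^{2M+2+k}\,25^k\,\eta\le\frac{\alpha}{2}.\qedhere
\]
\end{proof}

\subsection{Reading the answer from a centerpoint}

\begin{lemma}\label{lem:read}
Let $p$ be an $\alpha$-centerpoint of $S$. Then $G$ has a $K$-clique if and only if $p_\star<p_i$ for all $i\ne\star$.
\end{lemma}

\begin{proof}
Suppose that for every coordinate, one of its two pyramids at $p$ misses $S^*$. These pyramids form a halfspace $\calH(p,v)$ with $v\in\{\pm1\}^k$. By Lemma~\ref{lem:typical}, it contains less than an $\alpha$ fraction of $S$, which is impossible. We show that this situation arises if either direction of the lemma fails.\smallskip

\noindent\textbf{$G$ has a $K$-clique.} Every $z\in S^*$ has $z_\star\le z_0-\eta$, and $z_0-\eta^2<z_i\le z_0$ for all $i\ne\star$. Suppose $p_j\le p_\star$ for some $j\ne\star$. Then $z_\star-p_\star<z_j-p_j$, so $\calP_\star(p,+1)$ misses $S^*$. Now let $i\ne\star$. If $p_i\ge p_j+\eta^2$, then $z_i-p_i<z_j-p_j$, so $\calP_i(p,+1)$ misses $S^*$. Otherwise
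\[
p_i-z_i<p_j-z_0+2\eta^2\le p_\star-z_0+\eta\le p_\star-z_\star ,
\]
so $\calP_i(p,-1)$ misses $S^*$.\smallskip

\noindent\textbf{$G$ has no $K$-clique.} Every $z\in S^*$ has $\nu_\star(z)\ge2M+1$, so $z_a\le z_0-\eta<z_\star$ for all $a\in A$. Suppose $p_\star<p_i$ for all $i\ne\star$. For $a\in A$ we get $z_a-p_a<z_\star-p_\star$. So $\calP_a(p,+1)$ and $\calP_\star(p,-1)$ miss $S^*$. It remains to treat coordinate $0$. If $p_0\ge p_\star+\eta$, then $z_0-p_0<z_\star-p_\star$, so $\calP_0(p,+1)$ misses $S^*$. Otherwise
\[
p_0-z_0<p_\star+\eta-z_0<p_1-z_1 ,
\]
so $\calP_0(p,-1)$ misses $S^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
There are $t=O(K^2n^2)$ queries. For fixed $c$, the queries and their images are rational vectors that can be computed in time polynomial in $n$. The candidate set has positive volume by~\eqref{eq:low}. By Lemma~\ref{lem:read}, any $2^{-t^c}$-centerpoint decides whether $G$ has a $K$-clique. This proves NP-hardness. Since $k=2K+2$ and $N=n^{O(1)}$, an $h(k)N^{o(k)}$-time algorithm would decide the clique problem in time $h'(K)n^{o(K)}$, contradicting ETH.
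\end{proof}

\begin{corollary}\label{cor:balanced}
Assume ETH. Given an arbitrary history of at most $k\log(1/\eps\gamma)$ queries to a $(1-\gamma)$-contraction, none of them an $\eps$-fixed point, neither of the following can be computed in time $(k\log(1/\eps\gamma))^{o(k)}\cdot N^{O(1)}$:
\begin{enumerate}
\item a $\delta$-balanced point of the candidate set, for $\delta=(\eps\gamma/4)^k/(2k)$;
\item the volume of the candidate set up to a factor of $2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the construction with $c=1$ and $\eps=\beta/4$. Every query has $\norm{f(x)-x}\ge\beta/2>\eps$. Also $t\le k\log(1/\eps\gamma)=n^{O(1)}$, so the stated running time is $n^{o(K)}$. A $\delta$-balanced point is a $1/4$-centerpoint and $\alpha\le1/4$, so Lemma~\ref{lem:read} applies to it.

For the volume, \eqref{eq:low} gives $\vol(S)\ge25^{-k}\eta^{2M}$ if $G$ has a $K$-clique. Otherwise Lemma~\ref{lem:levels} and~\eqref{eq:up} give $\vol(S)\le2^{2M+1+k}\eta^{2M+1}$. The ratio of these two bounds is at least $4/\alpha>4$, so an estimate up to a factor of $2$ separates the cases.
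\end{proof}

\end{document}
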